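# Exact Recovery and Clustering of Generic Tensor Subspace Data When Every Sample Misses the Same Pixels

Claude

*Autonomous unpublished manuscript*

***Abstract*— Tensor low-rank representation can recover and cluster images whose pixels are sampled at random. In this article, we ask what can be determined when all images miss the same pixels. We consider noiseless generic $n_1\times n_3$ images from $K$ tensor subspaces of dimension $d<n_1$, with more than $dn_3$ images per cluster. For every known transform, we characterize the masks that determine the images and their clusters. If the transform has no vanishing minor, the mask only has to meet every row and contain $d(n_3-1)+n_1$ pixels. If the transform is an unknown generic invertible matrix, the number $q$ of additional pixels is governed by a toughness parameter $\tau$ of the mask. Recovery is impossible when $Kq<\tau$. It is unique when $Kq>\tau$, provided that more than $d+\tau/K$ rows contain two visible pixels. With more than $\tau$ clusters, not knowing the transform costs exactly one pixel. For a known transform and $Kd<n_1$, we also give a polynomial-time algorithm. For one Gaussian cluster, it succeeds asymptotically at sampling rates where tensor nuclear norm minimization fails for every shared mask.**

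***Index Terms*— Identifiability, learned transform, shared mask, tensor data recovery, tensor subspace clustering.**

## I. Introduction

Recovering incomplete images and grouping them are closely related tasks, and subspace models address both. For example, Liu et al. [1] clustered vectorized images by low-rank representation. Kernfeld et al. [2] and Zhou et al. [3] kept each image as a lateral slice of a tensor and replaced linear subspaces by tensor subspaces. Song et al. [4] studied robust completion under a general unitary transform. Combining these ideas, Yang et al. [5] proposed transformed tensor low-rank representation (TTLRR), which learns a transform from the data and then recovers and clusters the images. Their recovery guarantee assumes uniformly sampled entries, and they name large missing areas as a remaining difficulty.

In practice, a collection of images often passes through one sensor or behind one obstruction. The same pixels are then lost in every sample. A linear subspace model has no information about these pixels. A tensor subspace, however, couples the pixels of each image row through the transform. This raises the following question.

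*Which shared masks determine the hidden pixels and the clusters, and how many more pixels are needed if the transform must be learned through the same mask?*

We study this question for noiseless generic data from $K$ tensor subspaces of dimension $d$. The identifiability results allow $Kd\ge n_1$, so the data tensor may have full tubal rank. Our contributions are listed below.

1) *Known Transform:* With more than $dn_3$ samples per cluster, we give a necessary and sufficient condition for every mask and every transform. For transforms without vanishing minors, we also determine the required cluster size within a factor of two plus one sample.

2) *Learned Transform:* For an unknown generic invertible transform and more than $dn_3$ samples per cluster, we show that the shape of the mask enters through its toughness $\tau$. If enough rows contain two visible pixels, the threshold is $\tau/K$ extra pixels, with only the case of equality undecided. Thus, the clusters share the cost of learning the transform.

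3) *Algorithm and Comparison:* For a known transform and $Kd<n_1$, we give a linear-algebra algorithm that succeeds under the condition for a single subspace of dimension $Kd$. For one large Gaussian cluster with $d/n_1\to\delta$ and a real orthogonal transform without vanishing minors, it needs a sampling rate of $\delta+(1-\delta)/n_3$. Nuclear norm minimization needs at least $2\delta-\delta^2$.

Section II gives the preliminaries, and Section III reviews related works. Section IV states the model and the identifiability results. Section V presents the algorithm, Section VI gives an example, and Section VII concludes. All proofs are in the Supplementary Material at the end.

## II. Notations and Preliminaries

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $[n]=\{1,\dots,n\}$. The samples are the lateral slices of $\mathcal L\in\mathbb F^{n_1\times n_2\times n_3}$, viewed as $n_1\times n_3$ images. Throughout, $n_3\ge2$ and $1\le d<n_1$.

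A transform is an invertible matrix $\Phi\in\mathbb F^{n_3\times n_3}$ applied to all tubes. Its *basis vectors* $\phi_1,\dots,\phi_{n_3}$ are the columns of $\Phi^{-1}$. Each image has a unique expansion $X=\sum_k x_k\phi_k^T$. The vectors $x_k$ of all samples form the transformed frontal slice $\bar{\mathcal L}^{(k)}$. The transformed tensor nuclear norm is $\|\mathcal L\|_{\rm TTNN}=\sum_k\|\bar{\mathcal L}^{(k)}\|_*$.

*Definition 1 (Tensor Subspace) [3], [5]:* A tensor subspace of dimension $d$ under $\Phi$ is a set
$$V=\bigoplus_k U_k\otimes\phi_k=\Big\{\sum_k x_k\phi_k^T:\ x_k\in U_k\Big\},$$
where each $U_k\subset\mathbb F^{n_1}$ is a subspace of dimension $d$. Its linear dimension is $dn_3$.

*Definition 2 (Superregular Transform):* $\Phi$ is superregular if all its minors, or equivalently all minors of $\Phi^{-1}$, are nonzero.

Almost every invertible, unitary, or real orthogonal matrix is superregular. So is the discrete Fourier transform (DFT) of prime order, by Chebotarev's theorem [6].

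A statement holds for *generic* parameters if it holds outside a proper algebraic subset. It then holds with probability one under any distribution with a density.

*Lemma 1 (Rado's Theorem) [7]:* Let $E_1,\dots,E_t$ be subspaces of a finite-dimensional space, and take $r_j$ generic vectors from each $E_j$. These vectors are linearly independent if and only if $\dim\sum_{j\in J}E_j\ge\sum_{j\in J}r_j$ for all $J\subset[t]$.

## III. Related Works

### A. Matrix-Based Methods

Pimentel-Alarcón et al. [8] characterized the coordinate projections that determine a generic linear subspace, and used additional samples to validate a candidate. Pimentel-Alarcón and Nowak [9] studied the corresponding clustering problem. These results require every coordinate to be observed in some sample, which excludes a shared mask.

### B. Tensor-Based Methods

The tubal-rank guarantees in [4], [5], and [10] concern randomly sampled entries or tubes, and Cai et al. [11] treated cross-concentrated sampling. A shared mask instead removes whole fibers along the sample mode.

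It is known that tensors can be completed despite missing fibers. Sørensen and De Lathauwer [12] and Kanatsoulis et al. [13] gave conditions for the canonical polyadic decomposition, and Sofi and De Lathauwer [14] did so for tensor trains. These are the closest works. The setting of [12] contains our unknown-transform problem with $K=d=1$. For $K=1$ and fully observed data, that problem is a block-term decomposition, which Domanov and De Lathauwer [15] proved generically unique when $n_3\le(n_1-d)(n_2-d)$. We know of no earlier characterization of shared masks for unions of tensor subspaces.

Several of our tools are borrowed. The comparison of tangent spaces in Theorem 2 follows Connelly's argument for global rigidity [16]. The null-space step of our algorithm is related to rank reduction for partly calibrated arrays [17], and its error location step follows Metzner and Kapturowski [18].

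## IV. Tensor Subspace Model With a Shared Mask

### A. Model Formulation

Cluster $a\in[K]$ consists of samples from $V^a=\bigoplus_kU_k^a\otimes\phi_k$. The data are *generic* if the bases of all $U_k^a$ and the coefficients of all samples are generic. We observe
$$P_\Omega\big(\mathcal L(:,j,:)\big),\qquad j\in[n_2],\tag{1}$$
where $\Omega\subset[n_1]\times[n_3]$ does not depend on $j$. The labels are unknown. Let $\Omega_i\subset[n_3]$ be the visible part of row $i$, and let $w_i=|\Omega_i|$.

A *completion under $\Psi$* is a tensor that agrees with (1), together with a partition of its samples into at most $K$ groups. Each group must lie in a tensor subspace of dimension $d$ under $\Psi$.

The data are *identifiable* if the only completion under $\Phi$ is $\mathcal L$ with its true clusters. They are *blindly identifiable* if, in addition, every invertible $\Psi$ that admits a completion has the basis vectors of $\Phi$, up to order and scale.

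### B. Theoretical Analysis

For $J\subset[n_3]$, define
$$f(J)=\sum_{i=1}^{n_1}\operatorname{rank}\Phi^{-1}(\Omega_i,J).$$

*Theorem 1 (Known Transform):* Fix any transform and mask, and let the data be generic. If
$$f(J)\ge n_1+d(|J|-1)\quad\text{for all nonempty }J\subset[n_3]\tag{2}$$
and each cluster has more than $dn_3$ samples, then the data are identifiable. If (2) fails, infinitely many tensors are completions under $\Phi$, whatever the number of samples.

Define the *surplus* of the mask by
$$q=|\Omega|-d(n_3-1)-n_1.$$
For a superregular transform, $f(J)=\sum_i\min(|J|,w_i)$ is concave in $|J|$. It therefore suffices to check $|J|=1$ and $|J|=n_3$. Hence, **(2) holds exactly when $\Omega$ meets every row and $q\ge0$.** The same is true for a DFT of any order if each $\Omega_i$ is a cyclic interval, because the relevant submatrices are scaled Vandermonde matrices.

When the transform is unknown, the shape of the mask matters. For $R\subset[n_1]$, join two columns if both are visible in a common row outside $R$. Let $c(R)$ be the number of connected components of this graph on $[n_3]$.

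*Definition 3 (Mask Toughness):* If $c(\emptyset)>1$, set $\tau=\infty$. Otherwise, set
$$\tau=\max_{\emptyset\ne R\subset[n_1]}\left\lceil\frac{c(R)-1}{\min(|R|,d)}\right\rceil.\tag{3}$$

This is a reciprocal analog of graph toughness [19], so a small value means a well-connected mask. Always $\tau\ge\lceil(n_3-1)/d\rceil$, with equality if deleting fewer than $d$ rows never disconnects the columns. Let $p$ be the number of rows with $w_i\ge2$.

*Theorem 2 (Main Result):* Suppose that $\Omega$ meets every row, $q\ge0$, and each cluster has more than $dn_3$ samples. Let the invertible transform and the data be generic.

1) If $Kq<\tau$, infinitely many tensors are completions under invertible transforms.
2) If $K\min(q,p-d)>\tau$, the data are blindly identifiable. The same holds if $\tau<\infty$ and $q\ge n_3$.

When $p>d+\tau/K$, Theorem 2 decides every case except $Kq=\tau$. For $\mathbb F=\mathbb C$, it applies to almost every unitary $\Phi$, since the unitary group is connected and Zariski dense. The next result also covers fixed transforms, including real orthogonal ones.

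*Theorem 3 (One Extra Pixel):* Fix a superregular $\Phi$. Suppose that $\Omega$ meets every row, $K>\tau$, and the data are generic with more than $dn_3$ samples per cluster. Then the data are blindly identifiable if and only if $q\ge1$. If $q=0$, every $\Psi$ close enough to $\Phi$ admits a completion, so imposing unitarity does not restore uniqueness.

Finally, additional pixels can compensate for small clusters. Define
$$\beta=\min\Big\{\min_iw_i,\ \frac{|\Omega|-dn_3}{n_1-d}\Big\}.$$

*Theorem 4 (Few Samples):* Fix a known superregular $\Phi$ and a mask with $\beta\ge1$ that hides at least one pixel. Generic data are identifiable if every cluster has at least $d\lceil n_3/\lfloor\beta\rfloor\rceil+1$ samples. They are not identifiable if some cluster has fewer than $dn_3/\beta$ samples.

The sufficient number is at most $2dn_3/\beta+1$. It equals $dn_3/\beta+1$ when $\beta$ is an integer dividing $n_3$.

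## V. Recovery Algorithm

### A. Algorithm and Guarantee

Algorithm 1 constructs a dictionary directly from the masked samples. It has no tuning parameter and needs neither $d$ nor $K$.

**Algorithm 1** Recovery and Clustering From a Shared Mask

**Input:** the observed samples, $\Omega$, and $\Phi$.

1. Compute the linear span $S\subset\mathbb F^\Omega$ of the observed samples.
2. Let $\hat\Delta$ be the set of pixels whose indicator vectors lie in $S$. Delete these coordinates from $\Omega$ and $S$.
3. For each $k$, compute $\hat U_k=\{u:P_\Omega(u\phi_k^T)\in S\}$.
4. Complete each sample within $\bigoplus_k\hat U_k\otimes\phi_k$ to obtain $\mathcal L$.
5. Set $\bar{\mathcal Z}^{(k)}=(\bar{\mathcal L}^{(k)})^\dagger\bar{\mathcal L}^{(k)}$, and join samples $i,j$ if $\mathcal Z(i,j,:)\ne0$.

**Output:** $\hat\Delta$, $\mathcal L$, and the connected components.

*Theorem 5 (Exact Recovery):* Fix $\Phi$, and let the data be generic with $r=Kd<n_1$. Suppose that, on an unknown and possibly empty set $\Delta\subset\Omega$, all recorded values are replaced by generic numbers. Assume that $\Omega\setminus\Delta$ satisfies (2) with $r$ in place of $d$, each cluster has at least $dn_3$ samples, and $n_2\ge rn_3+|\Delta|$. Then Algorithm 1 returns $\Delta$, the clean tensor, and the true clusters.

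*Complexity Analysis:* The algorithm uses $O(n_3)$ eliminations and products of matrices with sides at most $\max(n_1n_3,n_2)$. Its number of arithmetic operations is therefore polynomial.

### B. Comparison With Nuclear Norm Minimization

The dictionary in [5] is estimated by nuclear norm minimization. Its noiseless form is
$$\min_{\mathcal L'}\|\mathcal L'\|_{\rm TTNN}\quad\text{s.t. }\mathcal L'\text{ agrees with (1)}.\tag{4}$$

*Theorem 6 (Limit of the Convex Model):* Let $\mathbb F=\mathbb R$, $K=1$, and $\Phi$ be orthogonal. Let the $U_k$ be independent and uniformly distributed, with independent standard Gaussian coefficients in orthonormal bases. Suppose that $n_1\to\infty$, $d/n_1\to\delta\in(0,1)$, and $|\Omega|\le\rho n_1n_3$ for a constant $\rho<2\delta-\delta^2$. Then, for any deterministic choices of $n_2\ge d$, $n_3$, $\Phi$, and $\Omega$, the probability that $\mathcal L$ minimizes (4) tends to zero.

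Adding a sparse error term does not help: if $(\mathcal L,0)$ minimizes the robust model, then $\mathcal L$ minimizes (4). The value $2\delta-\delta^2$ also appears as the thin-matrix limit of the transition for Gaussian measurements [20].

In contrast, for a superregular $\Phi$, a mask meeting every row, and $n_2\ge dn_3$, Algorithm 1 succeeds from rate $d/n_1+(1-d/n_1)/n_3$. This is asymptotically smaller when $n_3>1/\delta$, and it is optimal by Theorem 1.

## VI. Worked Example

Take $K=20$ clusters of $80\times60$ images, the sizes used for the face data in [5]. Let $d=4$, and let the transform and data be generic. The data tensor then has full tubal rank.

With 241 samples per cluster and a known transform, any 316 of the 4800 pixels that meet every row determine all images and labels. No 315 pixels do.

Consider four complete rows and one pixel in every other row. This mask has 316 pixels and $\tau=15$. It does not determine an unknown transform, but it does after any one pixel is added. In contrast, suppose that 30 columns of a 317-pixel mask are visible only in one common row. Then $\tau\ge30>Kq$, and blind identifiability fails.

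With only 42 samples per cluster and a known transform, Theorem 4 shows that 696 pixels suffice if each row contains at least six.

## VII. Conclusion

Generic tensor subspace data can be recovered and clustered although some pixels are never observed. For a known transform, a rank condition characterizes the admissible masks. For an unknown generic transform, the additional cost is the mask toughness divided by the number of clusters, under the conditions of Theorem 2.

All results concern noiseless data. Theorems 1–4 establish identifiability, and an efficient algorithm is given only in the setting of Theorem 5. Noise stability, efficient learning of the transform, the cases left open by Theorem 2, and the sharp threshold against unitary competitors when $K\le\tau$ remain for future work.

## Supplementary Material

Write $n=n_1$, $m=n_3$, and $P=P_\Omega$. We identify $\mathbb F^\Omega$ with the matrices supported on $\Omega$. The symbol $\perp$ refers to the bilinear entrywise pairing, for which $\langle y,P(u\psi^T)\rangle=u^Ty\psi$. Put
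$$E(\psi)=\{P(u\psi^T):u\in\mathbb F^n\},\quad E_k=E(\phi_k),\quad S^a=P(V^a),\quad S_k^a=P(U_k^a\otimes\phi_k).$$
We omit $a$ when discussing one cluster.

The space $\sum_{k\in J}E_k$ splits over the rows, so its dimension is $f(J)$. Call $(r_1,\dots,r_m)$ *admissible* if $f(J)\ge\sum_{k\in J}r_k$ for all $J$. By Lemma 1, this is equivalent to injectivity of $P$ on $\bigoplus_kW_k\otimes\phi_k$ for generic subspaces $W_k$ of dimensions $r_k$.

Uniqueness is proved over $\mathbb C$, which also excludes real competitors. All exceptional sets are constructible, so parameters can be chosen generically one after another. We use the following standard consequence of the fiber dimension theorem.

**(G)** Suppose that a morphism on an irreducible variety has injective differential at a smooth point. Then its image has the dimension of the source. The fiber through a generic point is finite and avoids any prescribed proper closed subset of the source.

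### A. Proof of Theorem 1

Condition (2) says that $(d,\dots,n,\dots,d)$ is admissible for each position $k$ of the entry $n$. Equivalently, $P$ is injective on $V+\mathbb F^n\otimes\phi_k$ for generic $V$ and every $k$.

*Lemma 2:* Under (2), a generic $V$ satisfies
$$U_k=\{u:P(u\phi_k^T)\in S\},\qquad\operatorname{codim}(E_k+S)=q.$$
Moreover, $V$ is the only tensor subspace $V'$ of dimension $d$ under $\Phi$ with $S\subset P(V')$.

*Proof:* If $P(u\phi_k^T)=P(v)$ with $v\in V$, injectivity gives $u\phi_k^T=v$, so $u\in U_k$. Injectivity also gives $\dim(E_k+S)=n+d(m-1)$. If $S\subset P(V')$, then equality holds because $\dim S=dm$. Hence $U_k'\subset U_k$ for every $k$. ∎

*Lemma 3:* Assume (2), and let each generic cluster have more than $dm$ samples. Then the masked samples of cluster $a$ span $S^a$. The true partition is the only partition of the masked samples into at most $K$ groups of linear rank at most $dm$.

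*Proof:* The first claim follows from genericity. By Lemma 2, the spaces $S^a$ are distinct. Thus, by Lemma 1, any $dm+1$ samples that are not all from one cluster are independent. Consequently, a group with more than $dm$ members lies within one cluster.

Select $dm+1$ samples from each cluster. No group contains more than $dm+1$ selected samples. There must therefore be $K$ groups, each containing all selected samples of one cluster. Each group lies within that cluster, so the partition is the true one. ∎

Lemmas 2 and 3 determine the labels and the subspaces. Injectivity then determines the samples, which proves sufficiency.

Now suppose that (2) fails. If $P$ is not injective on $V^1$, add any element of its kernel to one sample of cluster 1. Otherwise, for some $k$, there is a nonzero $N\in V^1+\mathbb F^n\otimes\phi_k$ with $P(N)=0$. For a linear functional $\lambda$ on $U_k^1$, replace each sample $X=\sum_lx_l\phi_l^T$ of cluster 1 by $X+\lambda(x_k)N$.

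The observations do not change. Components $l\ne k$ stay in $U_l^1$, and component $k$ lies in a linear image of $U_k^1$. Varying $\lambda$ gives infinitely many completions. ∎

### B. Proof of Theorem 2

*1) Parameter Space:* Let $\Theta$ consist of the tuples $\theta=([\phi_k],U_k^a)_{k,a}$ for which the $\phi_k$ form a basis and $P$ is injective on every $V^a$. This is an open subset of a product of Grassmannians. Define $\sigma(\theta)=(S^1,\dots,S^K)$.

A tensor subspace under any transform has linear dimension $dm$. Hence, by Lemma 3, the completions are exactly those obtained from parameters $\theta'$ with $\sigma(\theta')=\sigma(\theta)$.

Distinct such parameters near $\theta$ give distinct tensors. Indeed, the completed clusters span the spaces $V'^a$. If $W\otimes\sum_kc_k\phi_k'\subset V'^1$ with $\dim W=d$, then $W=U_k'^1$ whenever $c_k\ne0$. Since these subspaces are pairwise distinct, $V'^1$ determines the lines $[\phi_k']$.

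A tangent vector at $\theta$ consists of vectors $g_k$ modulo $\phi_k$ and linear maps $D_k^a:U_k^a\to\mathbb F^n/U_k^a$. Its image in $\bigoplus_a\operatorname{Hom}(S^a,\mathbb F^\Omega/S^a)$ is
$$P(u\phi_k^T)\longmapsto P\big((D_k^au)\phi_k^T+ug_k^T\big)+S^a,\qquad u\in U_k^a.\tag{5}$$
Thus the image $T(\theta)$ of $d\sigma$ is a direct sum $\bigoplus_kT_k$. Here $T_k$ comes from moving slice $k$ alone, and its elements vanish on $S_l^a$ for $l\ne k$.

For $g\in\mathbb F^m$, let $R_k(g)$ be the set of rows $i$ for which $g|_{\Omega_i}$ is not a multiple of $\phi_k|_{\Omega_i}$. Then
$$P(ug^T)\in E_k\iff u\text{ vanishes on }R_k(g).\tag{6}$$
Let $G_k(R)=\{g:R_k(g)\subset R\}$. Since $\phi_k$ has no zero entry, $g\in G_k(R)$ means that the entrywise ratio $g/\phi_k$ is constant on each component counted by $c(R)$. Hence $\dim G_k(R)=c(R)$.

Write $\nu(R)=\min(|R|,d)$. Call a $d$-dimensional subspace *uniform* if its restriction to every coordinate set $R$ has dimension $\nu(R)$. Generic subspaces are uniform.

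*2) Nonuniqueness:* If $Kq<\tau$, some $R$, possibly empty, satisfies $c(R)-1>Kq\,\nu(R)$. For $g\in G_k(R)$, consider the $K$ maps
$$U_k^a\ni u\longmapsto P(ug^T)\bmod(E_k+S^a).$$
By (6), each depends only on $u|_R$. By Lemma 2, each has a target of dimension $q$. Their vanishing therefore imposes at most $Kq\,\nu(R)$ linear conditions on $g$, and some $g\notin\langle\phi_k\rangle$ satisfies them all.

The maps $D_k^a$ can then be chosen so that (5) vanishes. Thus $d\sigma$ has a nonzero kernel. Its rank is locally constant at a generic point, so the constant rank theorem gives a positive-dimensional fiber over $\mathbb F$. This proves part 1).

*3) Infinitesimal Uniqueness:* Put $h=\min(q,p-d)$. If $q\ge1$, then $h\ge1$, because
$$d(m-1)+q=\sum_i(w_i-1)\le p(m-1).$$
Under either hypothesis of part 2), we therefore have $h\ge1$.

For a superregular transform, $f(J)=n+p$ when $|J|=2$, and $f([m])=n+d(m-1)+q$. Concavity gives $f(J)\ge n+d(|J|-1)+h$ whenever $|J|\ge2$. Since $h\le n-d$, it follows that
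$$r_k=n,\quad r_j\ge d,\quad\sum_{j\ne k}(r_j-d)\le h\quad\Longrightarrow\quad(r_j)\text{ is admissible}.\tag{7}$$

*Lemma 4:* Suppose that $\tau<\infty$, and let $W_1,\dots,W_\tau$ be basis matrices of uniform subspaces. For generic $y_1,\dots,y_\tau\in E_k^\perp$, the equations $W_b^Ty_bg=0$, $b\in[\tau]$, force $g\in\langle\phi_k\rangle$.

*Proof:* If $g\notin\langle\phi_k\rangle$, then $R=R_k(g)$ is nonempty because $c(\emptyset)=1$. By (6), the equations impose $\tau\nu(R)$ independent linear conditions on $(y_b)$. They depend only on the class of $g$ in $\mathbb P(G_k(R)/\langle\phi_k\rangle)$. This space has dimension $c(R)-2<\tau\nu(R)$. Hence the exceptional tuples have positive codimension for each $R$. ∎

*Lemma 5:* Assume either hypothesis of part 2). Let $\theta$ and $z\in\mathbb C^n$ be generic, let $k\ne l$, and put $e=P(z\phi_l^T)$. Then:

(a) $e\notin E_k+S^1$.

(b) If $P(U_k^1\otimes g)\subset E_k+S^1+\langle e\rangle$ and $P(U_k^a\otimes g)\subset E_k+S^a$ for all $a\ge2$, then $g\in\langle\phi_k\rangle$.

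*Proof:* For $j\ne k$, let $W_j^a$ be a basis matrix of $U_j^a$, with $z$ appended when $(a,j)=(1,l)$. By (7), for each $a$, the scalar equations
$$(W_j^a)^Ty\phi_j=0,\qquad j\ne k,\tag{8}$$
are independent on $E_k^\perp$. This gives (a). On the open set where they are independent, (b) is a maximal-rank condition. It suffices to verify (b) at one point of that set.

Assume first that $Kh>\tau$. Let $N^a\subset E_k^\perp$ be the solution space of (8). Put $h_1=h-1$ and $h_a=h$ for $a\ge2$. By (7), the equations remain independent when $h_a$ generic columns are appended to any one $W_j^a$. Hence $\dim(N^a\phi_j)\ge h_a$.

We can thus choose $y_1^a,\dots,y_{h_a}^a\in N^a$ such that $y_1^a\phi_j,\dots,y_{h_a}^a\phi_j$ are independent for every $j\ne k$. There are $Kh-1\ge\tau$ chosen vectors in total. Perturb them slightly within $E_k^\perp$ so that Lemma 4 applies to $\tau$ of them, with $U_k^a$ attached to $y_b^a$.

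By the independence of the vectors $y_b^a\phi_j$, a small perturbation of each $W_j^a$ restores (8). At the perturbed point, the vectors $y_b^a$ annihilate the corresponding right-hand sides in (b). Lemma 4 now gives (b).

Assume instead that $q\ge m$ and $\tau<\infty$. Choose $u\in U_k^1$ without zero entries. By (6), $A=E_k+P(u\otimes\mathbb C^m)$ has dimension $n+m-1$. For generic $\phi_j$, $j\ne k$, the dimension of $\sum_{j\in J}E_j$ modulo $A$ is submodular in $J\subset[m]\setminus\{k\}$ and depends only on $|J|$. It is therefore a concave function $\gamma(|J|)$, with
$$\gamma(0)=0,\qquad\gamma(m-1)=d(m-1)+q-m+1>d(m-1).$$
Thus $\gamma(j)\ge dj+1$ for $j\ge1$. By Lemma 1, the spaces $S_j^1$, $j\ne k$, and $\langle e\rangle$ are independent modulo $A$. The hypothesis of (b) then forces $P(ug^T)\in E_k$, so $g\in G_k(\emptyset)=\langle\phi_k\rangle$. ∎

Lemmas 2 and 5 show that $d\sigma$ is generically injective.

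*4) Global Uniqueness:* Let $\Theta_0$ be a dense open set on which the transform is superregular, all $U_k^a$ are uniform, and Lemmas 2 and 5 hold. Take a generic $\theta$ and any $\theta'=([\psi_j],U_j'^a)$ with $\sigma(\theta')=\sigma(\theta)$. By (G), $\theta'\in\Theta_0$. Moreover, $\sigma(\theta)$ is a smooth point of $\overline{\sigma(\Theta)}$, which has dimension $\dim\Theta$. Both $T(\theta)$ and $T(\theta')$ therefore equal its tangent space $T$.

On each $S^a$, let $\pi_k$ and $\pi_j'$ be the projections for the decompositions $\bigoplus_kS_k^a$ and $\bigoplus_jS_j'^a$. By (5), $T$ is stable under precomposition with each $\pi_k$ and each $\pi_j'$, applied to all clusters at once.

We claim that $\pi_j'$ preserves $S_k^1$. Otherwise, for some $l\ne k$, there is a functional $\lambda$ on $S_l^1$ such that $\lambda\pi_l\pi_j'$ is nonzero on $S_k^1$. Take $e$ from Lemma 5. Define
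$$t(x)=\lambda(\pi_lx)e+S^1\quad\text{on }S^1,$$
and let $t$ vanish on the other clusters. Formula (5) with $g_l=0$ shows that $t\in T_l$. Hence $t\pi_j'\pi_k\in T_k$. This gives a vector $g$, maps $D^a$, and a nonzero functional $\mu$ on $U_k^1$ such that, for $u\in U_k^a$,
$$P\big((D^au)\phi_k^T+ug^T\big)\equiv\begin{cases}\mu(u)e,&a=1,\\0,&a\ge2\end{cases}\pmod{S^a}.$$
Lemma 5(b) gives $g\in\langle\phi_k\rangle$. Then $e\in E_k+S^1$, contrary to Lemma 5(a). The claim follows.

The two families of projections thus commute on $S^1$. Consequently,
$$U_j'^1=\bigoplus_kZ_k,\qquad Z_k=\{u\in U_j'^1:P(u\psi_j^T)\in S_k^1\}.$$
By (6), $Z_k$ vanishes on $R_k(\psi_j)$.

Suppose that $0<d_1=\dim Z_k<d$. On a row with $w_i\ge2$, superregularity implies that $\psi_j$ is proportional to at most one $\phi_l$. Therefore, either $Z_k$ or $\bigoplus_{l\ne k}Z_l$ vanishes on that row. Since $U_j'^1$ is uniform, these two spaces have at most $d-d_1$ and $d_1$ common zeros, respectively. This gives $p\le d$, contradicting $h\ge1$.

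Hence $U_j'^1=Z_k$ for some $k$. A uniform subspace has no common zero, so $R_k(\psi_j)=\emptyset$ and $\psi_j\in\langle\phi_k\rangle$. The two transforms have the same basis vectors up to order and scale. Theorem 1 completes the proof. ∎

### C. Proof of Theorem 3

Let $q\ge1$. By (7), there is a dense open set $\mathcal U$ of tuples $U=(U_1,\dots,U_m)$ for which Lemma 2 holds and $E_l\not\subset E_k+S$ for all $k\ne l$. Fix a vector $\psi$ that is not a multiple of any $\phi_k$, and put
$$B(\psi)=\{U\in\mathcal U:\dim(E(\psi)\cap S)\ge d\}.$$
We show that
$$\operatorname{codim}B(\psi)\ge\min_k\nu(R_k(\psi)).\tag{9}$$
Let $e_0=\dim E(\psi)^\perp$. For $U\in B(\psi)$, the space $Y=(E(\psi)+S)^\perp$ has dimension at least $e_0-d(m-1)\ge q$. There are two cases.

First, suppose that $Y\phi_k\ne0$ for all $k$. Consider the pairs $(U,y)$ with $y\in E(\psi)^\perp$ and $0\ne y\phi_k\in U_k^\perp$ for all $k$. They form a set of dimension at most $\dim\mathcal U+e_0-dm$. The fiber over each $U$ in this case has dimension at least $e_0-d(m-1)$. These $U$ therefore have codimension at least $d$.

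Second, suppose that $Y\phi_k=0$ for some $k$. Then $Y=(E_k+S)^\perp$ by dimension, and $Y\phi_l\ne0$ for $l\ne k$. Consider the pairs with $y\in(E_k+E(\psi))^\perp$ and $0\ne y\phi_l\in U_l^\perp$ for all $l\ne k$. Since $\dim(E_k+E(\psi))=n+|R_k(\psi)|$, they form a set of dimension at most $\dim\mathcal U+q-|R_k(\psi)|$. The relevant fibers have dimension $q$, so these $U$ have codimension at least $|R_k(\psi)|$. This proves (9).

Group the lines $[\psi]$ by an index $k$ attaining the minimum in (9) and by the nonempty set $R=R_k(\psi)$. Each group has dimension at most
$$c(R)-1\le\tau\nu(R)<K\nu(R).$$
Thus $\bigcup_\psi B(\psi)^K$ has positive codimension in $\mathcal U^K$. By Lemma 3, every basis vector $\psi$ of a competing transform satisfies $\dim(E(\psi)\cap S^a)\ge d$ for all $a$. For generic data, it must therefore be a multiple of some $\phi_k$. Theorem 1 gives blind identifiability.

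If $q<0$, Theorem 1 gives nonuniqueness. If $q=0$, fix $\Phi$ in the map $\sigma$. Its differential is injective by Lemma 2, and its source and target both have dimension $Kdm(n-d)$. By the implicit function theorem, every nearby $\Psi$ has subspaces with the same masked images $S^a$, and hence admits a completion. ∎

### D. Proof of Theorem 4

Let $M_t$ be the irreducible variety of $t$-tuples of images whose transformed frontal slices have rank at most $d$. For $t\ge d$, its dimension is $dm(n-d+t)$. Put $b=\lfloor\beta\rfloor$, $s_0=d\lceil m/b\rceil$, and $s=s_0+1$. Since $\beta\ge1$, condition (2) holds.

*1) Labels:* Let $\mathcal D_t$ be the closure of $P(M_t)$ in $(\mathbb C^\Omega)^t$. Since $s>dm/\beta$, we have $\dim M_s<s|\Omega|$, so $\mathcal D_s$ is a proper subset.

Suppose that $s$ generic samples with at least two labels belong to $\mathcal D_s$. This then holds for all parameter values. Specialize all subspaces except the first to be equal. After reordering, we obtain $\mathcal D_{s_1}\times\mathcal D_{s_2}\subset\mathcal D_s$, with $s_1,s_2\ge1$ and $s_1+s_2=s$.

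Let $t$ be minimal such that $\mathcal D_t$ is proper. Then $2\le t\le s$, so $t=t_1+t_2$ with $1\le t_i\le s_i$. Both $\mathcal D_{t_i}$ are full spaces. Padding with zero images and then deleting them shows that $\mathcal D_t$ is also full, a contradiction. Hence any group of at least $s$ samples in a completion lies within one cluster. The counting argument of Lemma 3 determines the labels.

*2) Images:* We have $f(J)=n|J|$ for $|J|\le b$, and $f([m])\ge dm+b(n-d)$. By concavity,
$$f(J)\ge d|J|+(n-d)\min(|J|,b).$$
Thus $P$ is injective on $V+\sum_{k\in I}\mathbb C^n\otimes\phi_k$ whenever $|I|\le b$.

Partition $[m]$ into $\lceil m/b\rceil$ such sets $I$, and assign $d$ samples to each. Consider the point of $M_{s_0}$ whose $k$th slice is a basis of $U_k$ on the samples assigned to the set containing $k$, and is zero elsewhere. This point is smooth. In any tangent vector, a sample assigned to $I$ lies in $V+\sum_{k\in I}\mathbb C^n\otimes\phi_k$. So $P$ is injective on the tangent space.

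By (G), $s_0$ generic samples have finitely many completions, all with slices of rank exactly $d$. They leave finitely many candidate subspaces $V'$. By Lemma 2, one further generic sample excludes every $V'\ne V$. Injectivity on $V$ determines the images.

*3) Necessity:* Suppose that a cluster has $t<dm/\beta$ samples. If $t<d$, its hidden pixels can be filled arbitrarily. Otherwise, either $tw_i<dm$ for some $i$, or $t|\Omega|<\dim M_t$.

In the first case, vary row $i$ of the bases of all $U_k$, keeping the coefficients fixed. This gives a $dm$-dimensional affine family of tensors subject to only $tw_i$ linear constraints. In the second case, the constant rank theorem gives a positive-dimensional generic fiber. ∎

### E. Proof of Theorem 5

The samples span $V=\bigoplus_aV^a$, which is a generic tensor subspace of dimension $r$. Put $\Omega'=\Omega\setminus\Delta$. In the $|\Omega|\times n_2$ observation matrix, the rows indexed by $\Omega'$ have rank $rm$. The generic corrupted rows increase the rank by $|\Delta|$. Hence the column span is $P_{\Omega'}(V)\oplus\mathbb F^\Delta$.

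Deleting one pixel from $\Omega'$ lowers each $f(J)$ by at most one. Since $r<n$, the vector $(r,\dots,r)$ remains admissible. Therefore $P_{\Omega'}(V)$ contains no indicator vector, and Step 2 finds exactly $\Delta$. Steps 3 and 4 are exact by Lemma 2.

For each $k$, the spaces $U_k^a$ are independent. The row space of $\bar{\mathcal L}^{(k)}$ is thus the direct sum of the row spaces of the clusters, and its projector $\bar{\mathcal Z}^{(k)}$ is block diagonal. Each cluster has more than $d$ samples, and all maximal minors of its coefficient matrix are nonzero. Its row space therefore cannot split over two nonempty sets of samples. Hence each block is connected. ∎

### F. Proof of Theorem 6

We may assume $\rho>\delta$. Write $\bar{\mathcal L}^{(k)}=U_kC_k$, where $U_k$ is now a uniformly random orthonormal frame. The matrices $W_k=(C_kC_k^T)^{-1/2}C_k$ have uniformly random orthonormal rows, and all $U_k,W_k$ are independent. Stack the $W_k$ into $W$. Define $B_ku=P(u\phi_k^T)$ and $B=[B_1U_1,\dots,B_mU_m]$. Orthogonality of $\Phi$ gives $\sum_kB_kB_k^T=I$.

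If $\mathcal L$ minimizes (4), it has a subgradient supported on the mask. The transformed slices of this subgradient satisfy $U_k^T\bar Y^{(k)}=W_k$ and $\|\bar Y^{(k)}\|\le1$. Unfolding it as an $|\Omega|\times n_2$ matrix $Y$, we obtain
$$B^TY=W,\qquad\|Y\|_F^2\le mn.\tag{10}$$
If $B$ has a nonzero kernel vector $v$, then (10) requires $v^TW=0$, which has conditional probability zero. By Lemma 1, the only other case is that $B$ has full column rank almost surely. Put $H=(B^TB)^{-1}$. Then $\|Y\|_F^2\ge\operatorname{tr}(W^THW)$.

Conditionally on $B$, the diagonal blocks contribute $\operatorname{tr}H$ to this trace. The terms for distinct unordered pairs of blocks are centered and uncorrelated. Their total variance is
$$\frac2{n_2}\sum_{k\ne l}\|H_{kl}\|_F^2\le\frac{2(\operatorname{tr}H)^2}{n_2}.$$
Since $n_2\ge d\to\infty$, we have $\operatorname{tr}(W^THW)=(1+o_P(1))\operatorname{tr}H$.

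For a column $c=B_ku$ of $B$, let $Q_c$ project onto the orthogonal complement of the other columns. Then $H_{cc}=1/D_c$, where
$$D_c=u^TM_cu,\qquad M_c=B_k^TQ_cB_k,\qquad0\preceq M_c\preceq I.$$
Given the other frame vectors, $u$ is uniform on the unit sphere of a space of dimension $N=n-d+1$. Thus $D_c$ has conditional mean $\mu_c\le\operatorname{tr}M_c/N$ and conditional variance at most $2/N$.

Each $Q_c$ is the projector onto $\ker B^T$ plus a rank-one projector. Using $\sum_kB_kB_k^T=I$, we get
$$\sum_c\operatorname{tr}M_c\le d(|\Omega|-dm)+dm.$$
The average of $|D_c-\mu_c|$ has expectation at most $\sqrt{2/N}$. Therefore,
$$\frac1{dm}\sum_cD_c\le\frac{\rho n-d+1}{N}+o_P(1)=\frac{\rho-\delta}{1-\delta}+o_P(1).$$
The arithmetic–harmonic mean inequality now gives
$$\frac{\operatorname{tr}(W^THW)}{mn}\ge\frac{\delta(1-\delta)}{\rho-\delta}-o_P(1).$$
The constant on the right exceeds one because $\rho<2\delta-\delta^2$. Hence (10) has no solution with probability tending to one. ∎
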